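# Submodular Maximization with Almost Optimal Average Sensitivity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of choosing $k$ out of $m$ items to maximize a sum of $n$ monotone submodular functions, called records. Maximum coverage is the case in which each record is a universe element. We give a polynomial-time $(1-1/e-\varepsilon)$-approximation with no additive error. On every instance, deleting a uniformly random record changes its output by only $\frac kn\, m^{O(1/\log\log m)}$ items in expectation. The bounds available from earlier work are quadratic in $k$. We also show that no constant-factor approximation can make the subpolynomial factor polylogarithmic, even for maximum coverage. For worst-case edits to a bounded record, a variant of the algorithm has sensitivity $O((m/k)^{O(1)}\,k/\mathrm{OPT})$.

## 1 Introduction

Many selection objectives are sums over data records. In maximum coverage a record is an element to be covered, and in facility location it is a client. A solution consists of $k$ items and is determined by $n$ records, so one may hope that a typical record accounts for about $k/n$ of the items. The obstacle is a cascade: one changed choice alters other marginal values, which alter further choices.

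Haris, Spaeh, Varma and Yoshida [HSVY] gave a stable $(1-1/e)$-approximation for maximum coverage, with sensitivity $O(k\log k/\lambda)$ and additive error $O(\lambda k\log(m/k))$. They list the additive error as a limitation and ask whether the frontier between sensitivity and utility can be improved. If the error is to be a small fraction of $\mathrm{OPT}$, their sensitivity bound becomes $k^2/\mathrm{OPT}$ up to logarithms. On a universe of size $O(k)$, this allows the whole solution to change.

**Our Results** We show that cascades can be almost eliminated, at the optimal polynomial-time ratio and for arbitrary monotone submodular records. Fix $\varepsilon>0$.

1. Ratio $1-1/e-\varepsilon$ is achievable with average sensitivity $\frac kn\,m^{O(1/\log\log m)}$ (Theorem 1). For $m=\mathrm{poly}(k)$ this is $k^{1+o(1)}/n$.
2. For records with values in $[0,1]$, the same ratio is achievable with worst-case sensitivity $O((m/k)^{O(1)}k/\mathrm{OPT})$ (Theorem 2). In the model of [HSVY], this is constant when $m=O(k)$ and at least $k$ elements are coverable.
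3. Every constant-factor approximation for maximum coverage has average sensitivity at least $\frac kn\exp(\Omega(\log^{1/5}m))$ on some instances with $m=k^{1+o(1)}$ (Theorem 3).

**Our Techniques** We run continuous greedy and choose its directions by multiplicative weights. This takes $O(\log m)$ steps. If each step enlarged a perturbation by a constant factor, the total loss would be polynomial.

To avoid this, we evaluate the gradient at a *look-ahead point*, obtained by extrapolating the recent motion by a log-uniform random factor. By submodularity, the effect of a perturbed history is bounded by the effect of slightly rescaling that factor. The log-uniform distribution barely changes under rescaling. The growth per step therefore falls to $1+O(1/\log\log m)$.

### 1.1 Related work and positioning

**Sensitivity.** We use average sensitivity in the sense of Varma and Yoshida [VY], with the common-seed coupling of [HSVY]. McMeel and Yoshida [MY] study deletions of items rather than records. Constant-stretch hypersimplex sampling [AHM, CC] improves on the $O(\log k)$ stretch used in [HSVY], but the quadratic dependence on $k$ arises in the fractional stage. Private algorithms for sums of submodular functions [GLMRT, CNZ] control the distribution of the whole output, and converting them into stable algorithms also gives a quadratic tradeoff.

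**Lower bounds.** Beating $1-1/e$ by a constant is NP-hard [F]. Sensitivity lower bounds have been derived from PCPs and locally testable codes [FY, FHY, YZ]. The coverage bound in [YZ] concerns ratios close to $1$, whereas Theorem 3 applies to every positive constant ratio.

**Borrowed ideas.** Continuous greedy is from [CCPV] and the multiplicative-weights analysis is from [FS]. Running one experts algorithm per greedy stage follows [SG]. The balance that produces $\log m/\log\log m$ was inspired by the distributed vertex cover algorithm of [BCS]. Our rounding uses exponential clocks [BNS].

## 2 Problem Setup

An instance $I$ consists of monotone submodular functions $f_u:2^{[m]}\to\mathbb R_{\ge0}$ with $f_u(\varnothing)=0$, indexed by a set $U$ of size $n$ and given by value oracles. Its objective is $f_I=\sum_u f_u$. We write
$$f(i\mid S)=f(S\cup\{i\})-f(S),\qquad \mathrm{OPT}(f)=\max_{|S|=k}f(S),\qquad \mathrm{OPT}_I=\mathrm{OPT}(f_I).$$
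In maximum coverage, $f_u(S)=\mathbb 1[S\cap N(u)\ne\varnothing]$ for an incidence pattern $N(u)\subseteq[m]$. Logarithms are natural, and inequalities between vectors are coordinatewise.

**Definition 1 (Sensitivity).** Instances are *adjacent*, written $I\sim I'$, if they differ in one record. The instance $I-u$ has $f_u$ replaced by zero. For an algorithm $\mathcal A$ with seed $\omega$, let
$$D_{\mathcal A}(I)=\sum_{u\in U}\mathbb E_\omega\,|\mathcal A(I;\omega)\triangle\mathcal A(I-u;\omega)|.$$
Its *average sensitivity* on $I$ is $D_{\mathcal A}(I)/n$.

**Definition 2 (Poisson Extension).** For $x\in\mathbb R^m_{\ge0}$, let $Y(x)$ contain each $i$ independently with probability $1-e^{-x_i}$. The Poisson extension of $f$ is $F(x)=\mathbb E f(Y(x))$.

**Lemma 1.** *The extension has the following properties.*

1. *The derivative $\partial_iF(x)=\mathbb E f(i\mid Y(x))$ is nonnegative and nonincreasing in $x$. Hence $F(cx)\ge cF(x)$ for $c\in[0,1]$, and for $a\ge0$,*
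$$\langle\nabla F(x+a),a\rangle\le F(x+a)-F(x)\le\langle\nabla F(x),a\rangle.$$
2. *If $\|x\|_1=k$, the set of $k$ independent draws from $x/k$ has expected value at least $F(x)$. Hence $F(x)\le\mathrm{OPT}(f)$ whenever $\|x\|_1\le k$.*

*Proof.* See Appendix A. □

## 3 End-to-End Algorithm and Main Results

Assume that $1/\varepsilon\ge100$ is an integer, and set
$$\nu=16+\frac mk,\quad M=\lceil2\varepsilon^{-2}\log\nu\rceil+\varepsilon^{-6},\quad T=\frac M\varepsilon,\quad R=\frac{\log M}4,\quad \rho=\frac{12\varepsilon}R.$$

> **Look-ahead greedy $x(f)$.** Start with $x^0=b^0=0$. Divide the steps $t=1,\dots,T$ into $1/\varepsilon$ phases of length $M$. At the start of each phase, reset $z\in\mathbb R^m$ to $0$. In step $t$, compute
> $$a_i^t=\frac kT\cdot\frac{e^{z_i}}{\sum_je^{z_j}},\qquad x^t=x^{t-1}+a^t,\qquad b^t=\frac{b^{t-1}}{1+\rho}+a^t,$$
> $$g_i^t=\frac1R\int_0^R\min\{1,\partial_iF(x^t+e^\sigma b^t)\}\,d\sigma,\tag{1}$$
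> and update $z\leftarrow z+\varepsilon g^t$. Return $x(f)=x^T$.

The output satisfies $\|x(f)\|_1=k$. The cap at $1$ in (1) is meant for functions whose optimum is of order $k$, so we rescale first. For $f\neq0$ with extension $F$, define
$$V(f)=\max_{j\in\mathbb Z}\ \min\big\{2^j,\ 8F(x(kf/2^j))-2^j\big\},\qquad X(f)=x\big(kf/V(f)\big).\tag{2}$$
Let $X(0)=(k/m,\dots,k/m)$. Finally, set
$$L=R(1+\rho)^T,\qquad L_*=33L^2,\qquad \theta=\frac{\varepsilon}{km},\qquad\Lambda=\log(2L_*/\theta).$$

> **Algorithm $\mathcal A$**
>
> **Fractional stage.** Let $s_u=\sum_if_u(\{i\})$ and $\tilde f_u(S)=f_u(S)+\theta s_u|S|$. From the seed, independently for each $u$, take $\xi_u=0$ with probability $1-\varepsilon$ and $\xi_u$ uniform on $[0,\Lambda]$ otherwise. Compute $X(f_\xi)$, where $f_\xi=\sum_ue^{-\xi_u}\tilde f_u$.
>
> **Rounding stage.** Output $\mathrm{Round}_\omega(X(f_\xi))$, with the map of Section 5.

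**Theorem 1.** *For every fixed $\varepsilon>0$ there is a polynomial-time algorithm $\mathcal A$ that outputs $k$ items and satisfies, on every instance,*
$$\mathbb E f_I(\mathcal A(I))\ge(1-1/e-\varepsilon)\,\mathrm{OPT}_I$$
*and*
$$D_{\mathcal A}(I)\le k\log(2m)\cdot\exp\!\Big(O\Big(\frac{\log\nu}{\varepsilon^2\log\log\nu}+\varepsilon^{-6}\Big)\Big).$$
*In particular, its average sensitivity is $\frac kn\,m^{O_\varepsilon(1/\log\log m)}$.*

No bound on the magnitudes of the records is needed. If the records are i.i.d., the triangle inequality gives twice the same bound for resampling a random record.

**Theorem 2.** *For every fixed $\varepsilon>0$ there is a $(1-1/e-\varepsilon)$-approximation $\mathcal B$ such that, for all $I\sim I'$ with records valued in $[0,1]$,*
$$\mathbb E_\omega|\mathcal B(I;\omega)\triangle\mathcal B(I';\omega)|\le e^{O(\varepsilon^{-7})}\,\nu^{O(\varepsilon^{-3})}\,\frac{k}{\mathrm{OPT}_I}.$$
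*On maximum coverage instances it runs in polynomial time.*

**Theorem 3.** *Fix $\alpha>0$. There are arbitrarily large $k$ and $m=k^{1+o(1)}$ such that every algorithm $\mathcal A$ with expected ratio $\alpha$ for maximum coverage, whatever its running time, has an instance with*
$$D_{\mathcal A}(I)\ge k\exp(\Omega_\alpha(\log^{1/5}m)).$$

**Analysis and Proof Strategy** Section 4 shows that $X(f)$ has high value and responds slowly to multiplicative changes in the marginals of $f$. Section 5 rounds it. Section 6 uses the random weights to pass from multiplicative changes to deletions. Sections 7 and 8 prove Theorems 2 and 3.

## 4 Stage 1: A Multiplicatively Stable Fractional Solution

### 4.1 Approximation Guarantee

We use only that the gains lie in $[0,1]$ and satisfy the following two inequalities, both of which follow from Lemma 1:
$$\langle g^t,a^t\rangle\le F(x^t)-F(x^{t-1}),\qquad g_i^t\ge\min\{1,\partial_iF(x^t+e^Rb^t)\}.\tag{3}$$

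**Lemma 2.** *If $\mathrm{OPT}(f)\le k$, then $F(x(f))\ge(1-1/e)\mathrm{OPT}(f)-6\varepsilon k$.*

*Proof.* Fix a phase. Let $x$ be the point at its end and $G$ the increase of $F$ during it. Sums over $t$ range over this phase. We show that
$$G\ge\varepsilon\big(\mathrm{OPT}(f)-F(x)-5\varepsilon k\big).\tag{4}$$
Put $\Delta=(\mathrm{OPT}(f)-F(x))/k-2\varepsilon\le1$. Since $G\ge0$, we may assume $\Delta>3\varepsilon$.

*Looking ahead hides little value.* Summing a geometric series gives $\sum_tb^t\le2x/\rho$. Also $\langle\nabla F(x),x\rangle\le F(x)\le k$. Therefore
$$\frac1M\sum_t\big(F(x+e^Rb^t)-F(x)\big)\le\frac{2e^Rk}{\rho M}=\frac{Re^Rk}{6\varepsilon M}\le\varepsilon^2k,\tag{5}$$
where we used $Re^R\le\sqrt M$ and $M\ge\varepsilon^{-6}$.

*Some item has high average gain.* Let $O=\{o_1,\dots,o_k\}$ be optimal, and define
$$c_j(y)=\mathbb E f\big(o_j\mid Y(y)\cup\{o_1,\dots,o_{j-1}\}\big).$$
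This is nonincreasing in $y$ and at most $\partial_{o_j}F(y)$. Moreover, $\sum_jc_j(y)=\mathbb E f(Y(y)\cup O)-F(y)$.

Write $c_j=c_j(x)$ and $c_j^t=c_j(x+e^Rb^t)\le c_j$, and let $\bar c_j$ be the average of $c_j^t$ over the phase. The last identity, monotonicity of $f$, and (5) give
$$\sum_jc_j\ge\mathrm{OPT}(f)-F(x),\qquad\sum_j(c_j-\bar c_j)\le\varepsilon^2k.$$
Hence the indices with $\bar c_j<(1-\varepsilon)c_j$ contribute at most $\varepsilon k$ to $\sum_j c_j$. So do the indices with $x_{o_j}>1/\varepsilon$, because they satisfy $c_j\le e^{-1/\varepsilon}f(o_j\mid\{o_1,\dots,o_{j-1}\})$.

Some remaining index $j$ therefore has $c_j\ge\Delta$. For $i=o_j$, inequality (3) gives $g_i^t\ge\min\{1,c_j^t\}\ge\Delta c_j^t/c_j$. Thus
$$\sum_tg_i^t\ge M(\Delta-\varepsilon),\qquad x_i\le1/\varepsilon.$$

*Multiplicative weights competes with this item.* Let $\pi^t=(T/k)a^t$, and let $\pi\propto e^z$ be the distribution after the last update of the phase. For $g\in[0,1]$ we have $e^{\varepsilon g}\le1+\varepsilon(1+\varepsilon)g$. Together with (3), this gives
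$$\log(m\pi_i)\ge\varepsilon\sum_tg_i^t-\varepsilon(1+\varepsilon)\sum_t\langle\pi^t,g^t\rangle\ge\varepsilon M\Big(\Delta-\varepsilon-(1+\varepsilon)\frac G{\varepsilon k}\Big).$$
One update at most doubles a probability, so $\pi_i\le2(T/k)x_i\le2M/(\varepsilon^2k)$. By the choice of $M$,
$$\log(m\pi_i)\le\log\nu+\log(2M/\varepsilon^2)\le\varepsilon^2M.$$
Combining the two bounds yields $G/(\varepsilon k)\ge(\Delta-2\varepsilon)/(1+\varepsilon)\ge\Delta-3\varepsilon$, which is (4).

By (4), the quantity $\mathrm{OPT}(f)-5\varepsilon k-F$ after a phase is at most its previous value divided by $1+\varepsilon$. The lemma follows from $(1+\varepsilon)^{-1/\varepsilon}\le1/e+\varepsilon$. □

**Corollary 1.** *For $f\ne0$ we have $\mathrm{OPT}(f)\le V(f)\le4\,\mathrm{OPT}(f)$, and every maximizer in (2) satisfies $\mathrm{OPT}(f)\le2^j\le7\,\mathrm{OPT}(f)$. Moreover,*
$$F(X(f))\ge(1-1/e-24\varepsilon)\,\mathrm{OPT}(f).$$

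*Proof.* Each minimum in (2) is at most the average of its two terms, hence at most $4\,\mathrm{OPT}(f)$. For $2^j\in[\mathrm{OPT}(f),2\,\mathrm{OPT}(f))$, Lemma 2 gives $F(x(kf/2^j))\ge\mathrm{OPT}(f)/2$, so the minimum equals $2^j$. This proves the bounds on $V(f)$. At a maximizer both terms are at least $\mathrm{OPT}(f)$, which gives the range of $2^j$. The last claim is Lemma 2 applied to $kf/V(f)$. □

### 4.2 Sensitivity Analysis

Call $f$ and $\hat f$ *$\delta$-close* if $e^{-\delta}f(i\mid S)\le\hat f(i\mid S)\le e^\delta f(i\mid S)$ for all $i$ and $S$. Their extensions, and the gradients of their extensions, then also agree within a factor $e^{\delta}$. The next lemma is the main step.

**Lemma 3.** *If $f$ and $\hat f$ are $\delta$-close and $\delta L\le1$, then*
$$e^{-\delta L}x(f)\le x(\hat f)\le e^{\delta L}x(f).$$
*This remains true if every gain in the run on $\hat f$ is computed with additive error at most $\delta$.*

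*Proof.* Hats refer to the run on $\hat f$. Put $L_t=R(1+\rho)^t$. We prove by induction that
$$e^{-\delta L_t}a^t\le\hat a^t\le e^{\delta L_t}a^t.$$
Summing over $t$ then gives the lemma. The case $t=1$ is trivial.

Suppose the claim holds through step $t$. Recall that $b^t=\sum_{t'\le t}(1+\rho)^{t'-t}a^{t'}$. Using $e^h\le1+2h$ on $[0,1]$, we get
$$\hat x^t\le x^t+2\delta\sum_{t'\le t}L_{t'}a^{t'}=x^t+2\delta L_tb^t,\qquad\hat b^t\le(1+2\delta L_t)b^t.$$
Consequently, for every $\sigma\ge0$,
$$\hat x^t+e^\sigma\hat b^t\le x^t+e^{\sigma+4\delta L_t}\,b^t.$$

Let $\phi(\sigma)$ and $\hat\phi(\sigma)$ be the integrands in (1) for item $i$ in the two runs. Since gradients are nonincreasing,
$$\hat\phi(\sigma)\ge\phi(\sigma+4\delta L_t)-\delta.$$
Shifting a $[0,1]$-valued function by $h$ changes its average over $[0,R]$ by at most $h/R$. Including the computational error, and using $L_t\ge R$, we obtain
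$$\hat g_i^t\ge g_i^t-4\delta L_t/R-2\delta\ge g_i^t-6\delta L_t/R.$$
The reverse inequality follows by exchanging the two runs.

The vectors $z$ and $\hat z$ used in step $t+1$ therefore differ in each coordinate by at most
$$\frac{6\varepsilon\delta}R\sum_{t'\le t}L_{t'}\le\frac{6\varepsilon\delta}{R\rho}L_{t+1}=\frac{\delta L_{t+1}}2.$$
The numerator and denominator of $a_i^{t+1}$ each change by a factor of at most $e^{\delta L_{t+1}/2}$. This completes the induction. □

**Corollary 2.** *If $f$ and $\hat f$ are $\delta$-close and $\delta L_*\le1$, then $e^{-\delta L_*}X(f)\le X(\hat f)\le e^{\delta L_*}X(f)$. For $\delta$-close functions and arbitrary $\delta$,*
$$\|X(f)-X(\hat f)\|_1\le2k\min\{1,\delta L_*\}.$$

*Proof.* Assume $f\neq 0$ and $\delta L_*\le1$. Lemmas 1 and 3 give, for every $j$,
$$\hat F(x(k\hat f/2^j))\ge e^{-(L+1)\delta}F(x(kf/2^j)).$$
Hence $V(\hat f)\ge V(f)-8(L+1)\delta\,\mathrm{OPT}(f)\ge(1-16L\delta)V(f)$. By symmetry, $|\log V(\hat f)-\log V(f)|\le32L\delta$. The rescaled functions are thus $33L\delta$-close, and Lemma 3 gives the first claim. The second follows because both vectors have $\ell_1$ norm $k$. □

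## 5 Stage 2: Common-Seed Rounding

The seed contains independent rate-one exponential variables $E_{\ell i}$ for $\ell\in[k]$ and $i\in[m]$. Given $x\ge0$ with $\|x\|_1=k$, mark the item $\arg\min_iE_{\ell i}/x_i$ for each $\ell$. Order the items with marked items first and ties broken by index. Let $\mathrm{Round}_\omega(x)$ consist of the first $k$ items.

**Lemma 4.** *We have $\mathbb E f(\mathrm{Round}_\omega(x))\ge F(x)$ and*
$$\mathbb E|\mathrm{Round}_\omega(x)\triangle\mathrm{Round}_\omega(y)|\le4\|x-y\|_1.$$

*Proof.* The marks are $k$ independent draws from $x/k$, so Lemma 1 gives the first claim. For fixed $\ell$, both runs choose $i$ with probability
$$\frac1{\sum_j\max\{x_j/x_i,\ y_j/y_i\}}\ge\frac{\min\{x_i,y_i\}}{\sum_j\max\{x_j,y_j\}}.$$
Summing over $i$ shows that they disagree with probability at most $\|x-y\|_1/k$. Changing one draw changes the status of at most two items. Each change of status causes at most one swap among the first $k$ items. □

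## 6 Putting it All Together: From Reweighting to Deletion

*Proof of Theorem 1.* **Utility.** Since $\sum_us_u\le m\,\mathrm{OPT}_I$, every $k$-set $S$ has $f_I(S)\ge f_\xi(S)-\varepsilon\,\mathrm{OPT}_I$. Also $\mathbb E\,\mathrm{OPT}(f_\xi)\ge(1-\varepsilon)\mathrm{OPT}_I$. Corollary 1 and Lemma 4 give the ratio $1-1/e-26\varepsilon$, and we rescale $\varepsilon$ by a constant.

**Sensitivity.** Zero records contribute nothing, so assume $s_u>0$ for all $u$. Write $X(\xi)=X(f_\xi)$, and let $\xi^{u\to h}$ be $\xi$ with coordinate $u$ set to $h$. Deleting $u$ amounts to taking $h=\infty$. We first move $\xi_u$ to $\Lambda$ and then to $\infty$.

For the first move, let $Q$ be the set of records whose $\xi_u$ was drawn from the uniform distribution. Changing every coordinate of $\xi$ by at most $\delta$ produces a $\delta$-close function. By Corollary 2, each $\log X_i(\xi)$ is therefore $L_*$-Lipschitz in the $\ell_\infty$ norm. Given $Q$, it is almost surely differentiable in the coordinates of $Q$, by Rademacher's theorem. At such a point,
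$$\sum_{u\in Q}|\partial_uX_i(\xi)|\le L_*X_i(\xi).$$
Since $\sum_iX_i=k$ and the $\xi_u$ are independent,
$$\sum_u\mathbb E\|X(\xi)-X(\xi^{u\to\Lambda})\|_1\le\sum_u\mathbb E\int_0^\Lambda\|\partial_uX(\xi^{u\to h})\|_1\,dh=\frac\Lambda\varepsilon\,\mathbb E\sum_{u\in Q}\|\partial_uX(\xi)\|_1\le\frac{\Lambda L_*k}\varepsilon.$$

For the second move, put $r_u=\sum_{v\ne u}e^{-\xi_v}s_v$. For $i\notin S$, the marginal $\tilde f_v(i\mid S)$ lies in $[\theta s_v,2s_v]$. The functions at $\xi^{u\to\Lambda}$ and $\xi^{u\to\infty}$ are thus $\delta$-close with
$$\delta=\frac{2e^{-\Lambda}s_u}{\theta r_u}=\frac{s_u}{L_*r_u}.$$
By Corollary 2, this move costs at most $2k\min\{1,s_u/r_u\}\le4ks_u/(s_u+r_u)$. The last bound also holds when $r_u=0$. Since $r_u$ is independent of $\xi_u$,
$$\sum_u\mathbb E\frac{s_u}{s_u+r_u}=\frac1{1-\varepsilon}\,\mathbb E\sum_{u\notin Q}\frac{s_u}{\sum_ve^{-\xi_v}s_v}\le\frac1{1-\varepsilon}.$$

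Lemma 4 now gives $D_{\mathcal A}(I)\le4k(\Lambda L_*/\varepsilon+5)$. The stated bound follows from $L\le R\exp(48M/\log M)$.

**Running time.** Let $s=\max_if_\xi(\{i\})$. By Corollary 1, only the $O(\log 2k)$ scales with $s\le2^j\le7ks$ are needed in (2). In these runs, all rescaled marginals are at most $k$. The integrand in (1) is monotone in $\sigma$.

A grid in $\sigma$ and polynomially many samples of $Y(\cdot)$ therefore estimate all gains within $\delta$, and all values of $F$ in (2) within $\delta s$. We take $\delta$ to be a small constant times $1/(nL_*)$, with total failure probability at most $1/n$. By Lemma 3, the computed $V$ has relative error $O(L\delta)$ and the computed $X$ has relative error $O(L^2\delta)$. The computed point is then within expected $\ell_1$ distance $O(k/n)$ of the exact one. This adds $O(k)$ to $D_{\mathcal A}(I)$.

For utility, shrink $\delta$ and the failure probability by a further factor $\varepsilon/k$. By Lemma 4, the output then equals that of the exact algorithm except with probability $O(\varepsilon)$. □

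## 7 Worst-Case Edits

In this section, replace the gain (1) by
$$g_i^t=\int_0^1\min\{1,\partial_iF(x^{t-1}+\sigma a^t)\}\,d\sigma,$$
and define $x(f)$, $V(f)$ and $X(f)$ accordingly. Both inequalities in (3) still hold, so Lemma 2 and Corollary 1 apply. Algorithm $\mathcal B$ outputs $\mathrm{Round}_\omega(X(f_I))$.

We follow the computation along a path of functions $f_\tau$. On the paths we use, every quantity is Lipschitz in $\tau$ and has a right derivative, which we denote by a dot.

**Lemma 5.** *Suppose that at some $\tau$ we have $\mathrm{OPT}(f_\tau)\le k$ and $|\dot f(i\mid S)|\le\phi(i\mid S)$ for all $i,S$. Here $\phi$ is monotone submodular, with $\phi(\varnothing)=0$ and $\mathrm{OPT}(\phi)\le\Gamma$. Then $\|\dot x^T\|_1$ and $|\frac d{d\tau}F_\tau(x^T)|$ are at most $e^{4T}\Gamma$.*

*Proof.* Let $z^t$ be the vector used in step $t$. Define
$$B_t=\sum_ia_i^t|\dot z_i^t|,\qquad W_t=\Gamma+\sum_{t'\le t}\sum_j|\dot a_j^{t'}|\,\partial_jF(x^{t'-1}),\qquad G_t=F(x^t)-F(x^{t-1}),$$
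with $G_0=B_{T+1}=0$. Differentiating the definition of $a^t$ gives
$$|\dot a_j^t|\le a_j^t|\dot z_j^t|+(T/k)B_ta_j^t,\qquad\text{so}\qquad\|\dot a^t\|_1\le2B_t.$$

We first claim that
$$W_t-W_{t-1}\le(1+2TG_{t-1}/k)B_t.\tag{6}$$
At the start of a phase both sides vanish. At any other step $a^t\le2a^{t-1}$, so $\langle a^t,\nabla F(x^{t-1})\rangle\le2G_{t-1}$. If $\partial_jF(x^{t-1})>1$, all earlier gains of $j$ equal $1$ in a neighborhood of $\tau$, and hence $\dot z_j^t=0$. Thus $\sum_ja_j^t|\dot z_j^t|\,\partial_jF(x^{t-1})\le B_t$, and (6) follows.

Next, let $\Phi$ be the extension of $\phi$. Put $y_\sigma=x^{t-1}+\sigma a^t$ and $h_j=\sum_{t'\le t}|\dot a_j^{t'}|$. Since $\partial_{ij}F\le0$,
$$|\dot g_i^t|\le\int_0^1\Big(\partial_i\Phi(y_\sigma)-\sum_jh_j\,\partial_{ij}F(y_\sigma)\Big)d\sigma.$$
Multiplying by $a_i^t$ and summing over $i$ turns the integrand into a derivative in $\sigma$. Therefore
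$$\sum_ia_i^t|\dot g_i^t|\le\Phi(x^t)-\Phi(x^{t-1})+\sum_jh_j\big(\partial_jF(x^{t-1})-\partial_jF(x^t)\big)\le W_t.$$

It follows that $B_{t+1}\le2(B_t+W_t)$. With (6), this gives
$$B_{t+1}+W_t\le(5+6TG_{t-1}/k)(B_t+W_{t-1}).$$
Initially $B_1+W_0=\Gamma$, and $\sum_tG_t\le k$. Hence all $B_t$ and $W_t$ are at most $5^Te^{6T/5}\Gamma\le e^{3T}\Gamma$. Finally, $\|\dot x^T\|_1\le2\sum_tB_t$ and $|\frac d{d\tau}F_\tau(x^T)|\le W_T$. □

*Proof of Theorem 2.* Utility follows from Corollary 1 and Lemma 4, after rescaling $\varepsilon$. The sensitivity bound is trivial if $\mathrm{OPT}_I\le2$, so assume otherwise.

Let $f_\tau=(1-\tau)f_I+\tau f_{I'}$, and let $\phi$ be the sum of the two versions of the edited record. Then $\mathrm{OPT}(\phi)\le2$. Every maximizer in (2) has $2^j\ge\mathrm{OPT}(f_\tau)$, so Lemma 5 applies to $kf_\tau/2^j$ with $\Gamma=2k/2^j$. Undoing the scaling gives $|\dot V|\le16e^{4T}$.

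The marginals of the derivative of $kf_\tau/V$ are dominated by those of $(k/V)\phi+(k|\dot V|/V^2)f_\tau$. This function has optimum at most $18e^{4T}k/V$. Also $V\ge\mathrm{OPT}_I-1\ge\mathrm{OPT}_I/2$. A second application of Lemma 5 yields
$$\|\dot X\|_1\le36e^{8T}k/\mathrm{OPT}_I.$$
Integrate over $\tau\in[0,1]$, apply Lemma 4, and use $T=O(\varepsilon^{-3}\log\nu+\varepsilon^{-7})$.

For coverage, $F(y)=\sum_u(1-e^{-\sum_{i\in N(u)}y_i})$. Each gain can be computed by bisection and closed-form integration. A step amplifies numerical error by at most a polynomial factor, so polynomially many bits of precision suffice. □

## 8 A Polylogarithmic Factor Is Impossible

We construct instances whose weights each depend on few coordinates of a Gaussian vector, while every good solution correlates with its Hadamard transform.

**The gadget.** Let $d$ be large, and set
$$N=2^d,\quad Z=2N(d+1),\quad c=\frac1{1+\sqrt2},\quad\eta=\frac1{4\sqrt d},\quad\gamma=\frac{c\eta}{6(d+1)}.$$
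Index $\mathbb R^N$ by $\{0,1\}^d$. Let $H_t$ be the orthogonal matrix that applies the normalized $2\times2$ Hadamard transform to bit $t$. For $v\in\mathbb R^N$, put $y^0=v$ and $y^t=H_ty^{t-1}$. Each $y_p^d$ is a linear form in $v$ with coefficients $\pm N^{-1/2}$.

A *node* is one of the $Z$ triples $(t,p,s)$ with $0\le t\le d$, $p\in\{0,1\}^d$ and $s=\pm1$. A *cell* is a node or the symbol $\bot$. Each node $a=(t,p,s)$ has a distribution $A_a$ on cells:

- It puts mass $c$ on $a$.
- If $t<d$, it puts mass $c|H_{t+1}(q,p)|$ on $(t+1,q,-s\operatorname{sgn}H_{t+1}(q,p))$ for each nonzero entry $H_{t+1}(q,p)$.
- If $t=d$, it puts mass $\sqrt2c$ on $\bot$.

Fix a smooth function $\chi$ with $|\chi|\le3/4$, $|\chi'|\le1$, and $\chi(h)=h$ for $|h|\le1/2$. Define a distribution on cells by
$$\mu_v(0,p,s)=\frac{c(1+s\chi(\eta v_p))}Z,\qquad\mu_v(t,p,s)=\frac1Z\quad(t\ge1),\qquad\mu_v(\bot)=\frac{\sqrt2c}{d+1}.$$
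Define a test function by $\psi_v(t,p,s)=sy_p^t$ and $\psi_v(\bot)=0$.

Call $v$ *regular* if $\|v\|_2^2\ge N/2$ and all $|y_p^t|\le2\sqrt d$. Substituting $y^t=H_ty^{t-1}$ and $y^{t-1}=H_t^\top y^t$ gives three facts.

- **(a)** For regular $v$, the distribution $\pi_v(t,p,s)=(1+s\eta y_p^t)/Z$ satisfies $\sum_a\pi_v(a)A_a=\mu_v$.
- **(b)** For regular $v$, the mean of $\psi_v$ under $\mu_v$ is $2c\eta\|v\|_2^2/Z\ge3\gamma$.
- **(c)** For every $v$, the mean of $\psi_v$ under $A_{(t,p,s)}$ is $0$ if $t<d$, and $csy_p^d$ if $t=d$.

**The instance.** Let $r=Cd^4$, where the integer $C=C(\alpha)$ is large enough that
$$\beta:=\frac{4d}{r\gamma^2}\le\frac{\alpha^2}{144}.$$
The items are $2^r$ copies of each $r$-tuple of nodes, and the budget is $k=2Z^r$. Thus $m=(2Z)^r=k^{1+O(1/d)}$ and $\log m=\Theta_\alpha(d^5)$.

Let $\mathbf v=(v^1,\dots,v^r)$ consist of independent standard Gaussian vectors. All of them are regular except with probability at most $r(2(d+1)Ne^{-2d}+8/N)=o(1)$. Let $\mu=\bigotimes_j\mu_{v^j}$. For an item $i$ with tuple $(a_1,\dots,a_r)$, let $A_i=\bigotimes_jA_{a_j}$. Summing over $r$-tuples $e$ of cells, define
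$$f_{\mathbf v}(S)=\sum_e\sqrt{\mu(e)}\,\sqrt{\frac1k\sum_{i\in S}A_i(e)}.$$

This is a weighted coverage function. Indeed, for $w\in\mathbb R^m_{\ge0}$,
$$\sqrt{\sum_{i\in S}w_i}=\frac1{2\sqrt\pi}\int_0^\infty\Pr[S\cap Y(hw)\ne\varnothing]\,h^{-3/2}\,dh.$$
Hence $f_{\mathbf v}(S)=\sum_{P\ne\varnothing}\lambda_P\,\mathbb 1[S\cap P\ne\varnothing]$, where each $\lambda_P$ is a fixed nonnegative combination of the numbers $\sqrt{\mu(e)}$.

By Cauchy–Schwarz, $f_{\mathbf v}(S)\le1$ for $|S|\le k$, so $\lambda_P\le1$. Each of the $r$ factors of $\mu(e)$ depends on at most one coordinate of $\mathbf v$, with logarithmic derivative at most $4\eta\le1$ in absolute value. Therefore
$$\|\nabla_{\mathbf v}\lambda_P\|_1\le r\lambda_P.\tag{7}$$

The random instance $I$ has $n_0$ potential elements for each pattern $P$, each present independently with probability $\lambda_P$. Given $\mathbf v$,
$$\mathbb E\max_S|f_I(S)/n_0-f_{\mathbf v}(S)|\le2^m/\sqrt{n_0}.$$
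We take $n_0$ large enough that this is $o(1)$.

*Proof of Theorem 3.* Let $p_i(\mathbf v)=\Pr[i\in\mathcal A(I)\mid\mathbf v]$ and $\Psi(e)=\frac1r\sum_j\psi_{v^j}(e_j)$. Let $\zeta_i(\mathbf v)$ be the mean of $\Psi$ under $A_i$. By (c), $\zeta_i$ is a linear form in $\mathbf v$ with variance at most $1/r$. If it is nonzero, its unit coefficient vector has entries of magnitude at most $N^{-1/2}$.

*Good solutions contain many items with large $\zeta_i$.* Suppose all $v^j$ are regular. Choose $\lceil Z^r\prod_j\pi_{v^j}(a_j)\rceil\le2^r$ copies of each tuple. This uses at most $k$ items, and (a) shows that $\mathrm{OPT}(f_{\mathbf v})\ge1/\sqrt2$.

Under any product distribution on cells, $\Psi$ has variance at most $4d/r$. By (b) and Chebyshev's inequality, $\mu(\Psi<2\gamma)\le\beta$. Likewise, $A_i(\Psi\ge2\gamma)\le\beta$ whenever $\zeta_i\le\gamma$.

For a $k$-set $S$, let $\varphi$ be the fraction of its items with $\zeta_i>\gamma$. Split the sum defining $f_{\mathbf v}(S)$ according to whether $\Psi<2\gamma$, and apply Cauchy–Schwarz to each part:
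$$f_{\mathbf v}(S)\le\sqrt\beta+\sqrt{\beta+\varphi}\le\alpha/6+\sqrt\varphi.$$
For $S=\mathcal A(I)$, the expected left side is at least $\alpha/\sqrt2-o(1)$. Averaging over $\mathbf v$ gives $\mathbb E\sqrt\varphi\ge\alpha/2$ for large $d$. By Jensen's inequality,
$$\sum_i\mathbb E\big[p_i(\mathbf v)\,\mathbb 1[\zeta_i(\mathbf v)>\gamma]\big]\ge\alpha^2k/4.\tag{8}$$

*This forces large gradients.* Items with $\zeta_i\equiv0$ contribute nothing to (8). For any other $i$, obtain $\mathbf v'$ by resampling the component of $\mathbf v$ in the direction of $\zeta_i$. Then $\mathbf v'$ is independent of $\zeta_i(\mathbf v)$, and $\Pr[\zeta_i>\gamma]\le\beta$.

For independent standard Gaussians $G,G'$ and a smooth function $q$,
$$\mathbb E|q(G)-q(G')|\le\int2\Pr[G\le h]\Pr[G>h]\,|q'(h)|\,dh\le3\,\mathbb E|q'(G)|.$$
Applying this in the direction of $\zeta_i$ gives
$$\mathbb E\big[p_i(\mathbf v)\,\mathbb 1[\zeta_i>\gamma]\big]\le\beta\,\mathbb Ep_i+\mathbb E|p_i(\mathbf v)-p_i(\mathbf v')|\le\beta\,\mathbb Ep_i+3N^{-1/2}\,\mathbb E\|\nabla p_i\|_1.$$
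Since $\sum_ip_i=k$, inequality (8) implies $\sum_i\mathbb E\|\nabla p_i\|_1\ge\alpha^2k\sqrt N/15$.

*Deletion sensitivity bounds the gradients.* The function $p_i$ is multilinear in the presence probabilities $\lambda_u$ of the potential elements, and
$$\lambda_u\frac{\partial p_i}{\partial\lambda_u}=\mathbb E\Big[\mathbb 1[u\text{ is present}]\big(\mathbb 1[i\in\mathcal A(I)]-\mathbb 1[i\in\mathcal A(I-u)]\big)\ \Big|\ \mathbf v\Big].$$
With (7), the chain rule gives $\sum_i\|\nabla p_i\|_1\le r\,\mathbb E[D_{\mathcal A}(I)\mid\mathbf v]$. Some instance therefore satisfies
$$D_{\mathcal A}(I)\ge\frac{\alpha^2k\,2^{d/2}}{15r}=k\exp(\Omega_\alpha(\log^{1/5}m)).\qquad\square$$

## 9 Limitations

Theorem 1 holds on every instance, but it averages over the deleted record. For adversarial edits, Theorem 2 loses a subpolynomial factor only when $m=k^{1+o(1)}$. We do not know whether such a worst-case bound holds for all $m=\mathrm{poly}(k)$. The upper and lower bounds on the subpolynomial factor do not match. The constants are large, and we make no empirical claims.

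## 10 Conclusion

Sums of monotone submodular functions can be maximized under a cardinality constraint with ratio $1-1/e-\varepsilon$, no additive error, and average sensitivity within $m^{o(1)}$ of $k/n$. The extra factor cannot be made polylogarithmic. The look-ahead argument uses only that gradients decrease, so it may also apply under other constraints.

## A Proof of Lemma 1

Condition on $Y(x)\setminus\{i\}$ and differentiate in $x_i$. This gives
$$\partial_iF(x)=e^{-x_i}\,\mathbb E f\big(i\mid Y(x)\setminus\{i\}\big)=\mathbb E f(i\mid Y(x)).$$
For $x\le y$ we can couple the random sets so that $Y(x)\subseteq Y(y)$. Monotonicity and submodularity then give $\nabla F(x)\ge\nabla F(y)\ge0$. Thus $F$ is concave along nonnegative directions, which proves the first part.

For the second part, let $i_1,i_2,\dots$ be independent draws from $x/k$, and put $h(j)=\mathbb E f(\{i_1,\dots,i_j\})$. Then
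$$h(j+1)-h(j)\le\mathbb E f\big(i_{j+1}\mid\{i_1,\dots,i_{j-1}\}\big)=h(j)-h(j-1),$$
so $h$ is concave. If $J$ is an independent Poisson variable with mean $k$, the set $\{i_1,\dots,i_J\}$ is distributed as $Y(x)$. Jensen's inequality gives $F(x)=\mathbb E\,h(J)\le h(k)\le\mathrm{OPT}(f)$. The case $\|x\|_1<k$ follows by monotonicity. □
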